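# A Lamperti theorem for self-normalized sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalized inference for the mean of a stationary time series is usually justified by assuming that the partial sum process converges under a deterministic normalization, which then cancels. We determine what happens when only the self-normalized process is assumed to converge. Among processes that are constant on no interval, the possible limits are exactly those whose shape has the same law on every time interval. This class is strictly larger than Lamperti's class of self-similar processes, and it contains multifractal processes. In contrast, under a weak condition on the dependence between blocks, self-normalized convergence forces an ordinary invariance principle with a regularly varying normalization. The condition holds for strongly mixing sequences and for the usual long-memory Gaussian subordination models. Under strong mixing, with no assumption on moments or rates, the only limit shapes are those of strictly stable processes and of a single jump. We also extend self-normalized block sampling to limits for which no deterministic normalization exists.

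*AMS subject classifications:* 60F17, 60G18, 62G09.

*Key words:* self-normalization; self-similarity; block sampling; long memory; heavy tails; multifractal processes.

## 1 Introduction

Let $X_1,\dots,X_n$ be observations from a stationary sequence with mean $\mu$, and let $S(t)=\sum_{1\le i\le t}(X_i-\mu)$. Inference on $\mu$ commonly starts from an invariance principle

$$\{S(nt)/a_n,\ 0\le t\le1\}\Rightarrow\{Y(t),\ 0\le t\le 1\},\tag{1}$$

with constants $a_n>0$. Lamperti (1962) identified all the possibilities in (1). The limit is self-similar with stationary increments and some index $H$ ($H$-sssi), and $a_n=n^H\ell(n)$ with $\ell$ slowly varying. Conversely, each $H$-sssi process is the limit for its own increments. Brownian motion, stable motions and Hermite processes are the standard examples.

Since $a_n$ is unknown, Lobato (2001) and Shao (2010) use the statistic

$$T_n^*=\frac{S(n)}{D_n},\qquad D_n^2=\frac1n\sum_{k=1}^n\Big(S(k)-\frac knS(n)\Big)^2,\tag{2}$$

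whose denominator does not involve $\mu$. Bai, Taqqu and Zhang (2016) estimate the law of $T_n^*$ by block sampling. This gives one procedure for short or long memory and for light or heavy tails. They assume (1), together with strong mixing or Gaussian subordination, and appeal to Lamperti's theorem to describe the limits. The admissible block sizes were studied further by Bai and Taqqu (2017) and Betken and Wendler (2018).

The constants $a_n$ play no role in this procedure. The hypothesis that matches it is

$$\{S(nt)/V_n,\ 0\le t\le1\}\Rightarrow\{Y(t),\ 0\le t\le 1\}\quad\text{for some random }V_n>0.\tag{3}$$

Three questions arise. Which limits occur in (3)? When does (3) imply (1)? Does block sampling work under (3)?

For independent data and $V_n^2=\sum_{i\le n}(X_i-\mu)^2$, questions of this type go back to Logan, Mallows, Rice and Shepp (1973). Giné, Götze and Mason (1997) and Chistyakov and Götze (2004) proved that nontrivial limits of $S(n)/V_n$ come only from stable domains of attraction. Csörgő, Szyszkowicz and Wang (2003) and Csörgő and Hu (2012) give functional versions. For dependent data, the results we know go in the other direction, deriving self-normalized limits from deterministically normalized ones. See Matsui, Mikosch and Wintenberger (2023) and Krizmanić (2024).

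We answer the three questions as follows.

1. A process that is constant on no interval is, up to a random positive factor, a limit in (3) if and only if its shape has the same law on every interval (Theorem 3.2). Sufficiency is the difficult direction. The increments of such a process need not be stationary on the line under any normalization, so Lamperti's construction is unavailable. Each limit still has an index $H$, and for $H<1$ the limit of $T_n^*$ has no atoms (Theorem 3.1).
2. If no nontrivial event of a block is almost invariant under shifts comparable to the block length, then (3) with such a limit implies (1) (Theorem 3.3). For strongly mixing sequences we find all limits, including those that are constant on some intervals (Theorem 3.4).
3. If the limit is ergodic and $H<1$, block sampling yields an asymptotically exact test for every block size $b_n\to\infty$ with $b_n=o(n)$. Centering the blocks at the sample mean needs one more condition, which cannot be dropped (Theorem 3.5 and Example 4.3).

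We assume convergence of the process, so our results do not imply the one-dimensional theorems quoted above. In exchange, the normalizer is arbitrary and the data are dependent.

Several ideas come from elsewhere. Scaling by a random factor is familiar from multifractal modeling (Bacry and Muzy, 2003; Grahovac, 2020). Normalizing each window separately is the starting point of Hochman's (2010) theory of fractal distributions. Multiscale constructions of stationary sequences with prescribed one-dimensional limits, under deterministic normalization, appear in Thouvenot and Weiss (2012) and Aaronson and Weiss (2018).

Section 2 defines self-normalized limits. Section 3 contains the theorems and their proofs, and Section 4 gives examples.

## 2 Self-Normalized Limits

Let $(X_i)_{i\in\mathbb Z}$ be stationary and let $\mu$ be a constant. In applications $\mu$ is the mean, but no moments are assumed. Define $S$ on $\mathbb R$ by $S(0)=0$, $S(k)-S(k-1)=X_k-\mu$ and $S(t)=S(\lfloor t\rfloor)$.

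For a càdlàg function $x$ and an interval $I=[s,t]$, $s<t$, put

$$x_I(u)=x(s+u(t-s))-x(s),\qquad 0\le u\le 1 .$$

The partial sum process is $W_n=S_{[0,n]}$. For $x\in D[0,1]$ with $x(0)=0$, let $R(x)=\sup x-\inf x$, and define the *shape* of $x$ by

$$\langle x\rangle=x/R(x),\qquad \langle0\rangle=0.$$

We write $R_x(I)=R(x_I)$ for the range of $x$ on $I$. Finally, let

$$D(x)^2=\int_0^1(x(u)-ux(1))^2\,du,\qquad T(x)=x(1)/D(x).$$

Both $T(x)$ and $T_n^*$ are unchanged when the path is multiplied by a positive constant. Also $|D_n-D(W_n)|\le|S(n)|/n$.

We equip $D[0,1]$ with any one of the Skorokhod topologies $J_1,M_1,M_2$, where convergence includes that of the values at $0$ and $1$. We use the following standard facts (Whitt, 2002, Chapters 11 and 12).

* The three topologies are separable and metrizable, and have the same Borel sets.
* Scalar multiplication, $R$ and $D$ are continuous.
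* Suppose that $x_n\to x$, $s_n\to s$ and $t_n\to t>s$, and that $x$ is continuous at $s$ and $t$. Then $(x_n)_{[s_n,t_n]}\to x_{[s,t]}$. Continuity at $t$ is not needed if $t_n=t=1$.

Every law on $D[0,1]$ is tight for $J_1$, hence for the other two topologies. Weakly convergent sequences are therefore uniformly tight (Billingsley, 1968, Appendix III).

> **Assumption C.** There are random variables $V_n>0$ such that $W_n/V_n\Rightarrow Y$, where $P(Y\equiv0)=0$.

Let $Q$ be the law of $\langle Y\rangle$, which we call the *limit shape law*. By the continuous mapping theorem, Assumption C is equivalent to $\langle W_n\rangle\Rightarrow Q$ for a law $Q$ on $\{R=1\}$. In particular, $Q$ does not depend on the choice of $V_n$.

A law $Q$ on nonzero shapes is *proper* if almost every path is constant on no interval. This is the counterpart of Lamperti's nondegeneracy assumption. We call $Q$ *affine invariant* if it is proper and

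$$y\sim Q\quad\Longrightarrow\quad\langle y_I\rangle\sim Q\quad\text{for every interval } I\subset[0,1].$$

For example, the shape law of a càdlàg $H$-sssi process that is almost surely not identically zero is affine invariant. It is proper because the events $\{R_Y([0,t])=0\}$ have the same probability for all $t$ and decrease to $\{Y\equiv0\}$.

**Lemma 2.1.** *Under Assumption C, a process $y\sim Q$ has no fixed discontinuity in $(0,1)$. For every interval $I\subset[0,1]$ and Borel set $B$,*

$$P(y_I\ne0,\ \langle y_I\rangle\in B)\le Q(B).\tag{4}$$

*In particular, $Q$ is affine invariant if it is proper.*

*Proof.* Let $\mathcal C$ consist of $0$, $1$ and the points where $y$ is almost surely continuous. Its complement is countable. Take $s<t$ in $\mathcal C$. By stationarity, $S_{[\lfloor ns\rfloor,\lfloor nt\rfloor]}$ has the law of $W_m$ with $m=\lfloor nt\rfloor-\lfloor ns\rfloor\to\infty$. Divided by $R(W_n)$, it converges in law to $y_{[s,t]}$.

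For bounded continuous $\varphi\ge0$, the function $\varphi(\langle x\rangle)\mathrm I(x\neq0)$ is lower semicontinuous. Its expectation at $y_{[s,t]}$ is therefore at most $\int\varphi\,dQ$. This gives (4) for $I=[s,t]$.

Given $v\in(0,1)$, choose $t\in\mathcal C\cap(v,1)$ with $v/t\in\mathcal C$. A jump of $y$ at $v$ is a jump of $\langle y_{[0,t]}\rangle$ at $v/t$, which has probability zero by (4). Hence $\mathcal C=[0,1]$. If $Q$ is proper, both sides of (4) are probability measures, so they are equal. ∎

The argument about jumps applies to any affine invariant law. Taking $I=[0,1/2]$ shows that such a law has no fixed discontinuity at $1$ either.

## 3 Asymptotic Theory

### 3.1 Affine invariant laws

Let $Q$ be affine invariant. Stretch a path with law $Q$ over $[-k,k]$, subtract its value at $0$, and divide by its range on $[0,1]$. By invariance, the resulting laws are consistent in $k$. They define a càdlàg process $y$ on $\mathbb R$ such that

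$$y(0)=0,\qquad R_y([0,1])=1,\qquad\langle y_I\rangle\sim Q\ \text{ for every compact interval }I .$$

We call $y$ the *extension* of $Q$. Its law is preserved by the translations and dilations

$$(\tau_sy)(u)=\frac{y(s+u)-y(s)}{R_y([s,s+1])},\qquad(\delta_cy)(u)=\frac{y(cu)}{R_y([0,c])},$$

which satisfy $\tau_s\delta_c=\delta_c\tau_{cs}$. We say that $Q$ is *ergodic* if the flow $(\tau_s)$ is ergodic.

The functions $\varphi(\langle y_{[-k,k]}\rangle)$, with $\varphi$ bounded and continuous, are dense in $L^2$. Since $y$ has no fixed discontinuities, it follows that $s\mapsto f\circ\tau_s$ is continuous in $L^2$ for each $f\in L^2$.

The first part of the next lemma is the classical argument of Mautner (1957).

**Lemma 3.1.** *If $Q$ is ergodic, then $\delta_2$ is ergodic and $\tau_1$ is weakly mixing.*

*Proof.* Suppose that $f\circ\delta_2=f$. The commutation relation gives $\|f\circ\tau_s-f\|_2=\|f\circ\tau_{s2^{-k}}-f\|_2$, which tends to $0$ as $k\to\infty$. Hence $f$ is constant.

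Suppose that $\tau_1$ has an eigenfunction orthogonal to the constants. Its spectral measure under the flow is carried by a countable set and has no atom at $0$. So the flow has an eigenfunction $f$ with frequency $\lambda\ne0$. Then $f\circ\delta_c$ has frequency $\lambda/c$. This gives uncountably many orthogonal nonzero vectors in a separable Hilbert space, which is impossible. ∎

The next lemma shows that an ergodic process can be recovered from its shapes. Put $g(r)=r/(1+r)$.

**Lemma 3.2.** *Let $\{Y(t),t\ge0\}$ have stationary ergodic increments, and suppose that $\langle Y_{[0,K]}\rangle\sim Q$ for all integers $K\ge1$. Then $Q$ is ergodic, and it determines the law of $Y$ up to a positive constant factor.*

*Proof.* The process $y=Y/\rho$, where $\rho=R_Y([0,1])$, has the law of the extension of $Q$ on $[0,\infty)$. The time averages of $\varphi(\langle y_{I+s}\rangle)$ converge to constants, so $Q$ is ergodic.

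Rescale $Y$ so that $Eg(\rho)=1/2$. By the ergodic theorem and monotonicity, almost surely for all $c>0$,

$$\frac1t\int_0^tg\big(cR_Y([s,s+1])\big)\,ds\to Eg(c\rho).$$

The limit is continuous and strictly increasing in $c$. Hence $\rho$ is the unique $c$ for which the time average of $g(cR_y([s,s+1]))$ equals $1/2$. Thus $Y=\rho y$ is a fixed measurable function of $y$. ∎

**Theorem 3.1.** *Let $Q$ be affine invariant, with extension $y$.*

*(a) There is a random variable $H\in(0,\infty]$, the index of $Q$, such that almost surely*

$$\lim_{t\to0}\frac{\log R_y([0,t])}{\log t}=\lim_{t\to\infty}\frac{\log R_y([0,t])}{\log t}=\lim_{t\to\infty}\frac{\log R_y([-t,t])}{\log t}=H.$$

*If $Q$ is ergodic, then $H$ is the constant $E\log_2R_y([0,2])$.*

*(b) If $H<1$ almost surely, then $Q(D=0)=0$ and $F(x)=Q(T\le x)$ is continuous.*

*(c) An ergodic $Q$ is the shape law of a self-similar process with stationary increments if and only if the family $\{\log R_y([s,s+1]),\ s\in\mathbb R\}$ is tight. The self-similarity index is then $H$.*

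*Proof.* (a) Put $\xi=\log_2R_y([0,2])\ge0$. The successive increments of $k\mapsto\log_2R_y([0,2^k])$, $k\in\mathbb Z$, are the variables $\xi\circ\delta_2^k$. Apply Birkhoff's theorem to $\delta_2$ and to its inverse, and interpolate using monotonicity in $t$. The first two limits exist and equal $H$, the conditional expectation of $\xi$ given the $\delta_2$-invariant sets.

The third limit exists for the same reason. It equals $H$ because the law of $R_y([-t,t])/R_y([0,t])$ does not depend on $t$.

On $\{H=0\}$ all the $\xi\circ\delta_2^k$ vanish, so $R_y([0,2^{-k}])=1$ for all $k$. This contradicts right continuity at $0$. The last assertion follows from Lemma 3.1.

(b) We first show that almost surely $y$ does not agree with any Lipschitz function on a set of positive measure.

Suppose that $y$ agrees on $E$ with a function having Lipschitz constant $C$, and let $t\in E$ be a density point of $E$. Since shapes are bounded by $1$, as $h\downarrow0$,

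$$\int_0^1|\langle y_{[t,t+h]}\rangle(u)|\,du\le\frac{Ch}{R_y([t,t+h])}+o(1).\tag{5}$$

For each fixed $t$, part (a) shows that $h/R_y([t,t+h])\to0$ almost surely. The left side of (5) has the same law on $(0,\infty)$ for all $h$, so almost surely it does not tend to $0$. By Fubini's theorem, almost surely both statements hold for almost every $t$. Hence $E$ is a null set.

Now put $A(t)=t^{-1}\int_0^ty(v)^2dv>0$ and $B(t)=t^{-2}\int_0^tvy(v)\,dv$. Both are Lipschitz on $[1,2]$, and

$$D(y_{[0,t]})^2=A(t)-2B(t)y(t)+y(t)^2/3 .$$

If $T(y_{[0,t]})=x\neq0$, or if $D(y_{[0,t]})=0$, then

$$\kappa\, y(t)^2-2B(t)y(t)+A(t)=0,$$

with $\kappa=1/3-x^{-2}$ or $\kappa=1/3$ respectively. There are three cases.

* If $\kappa=0$, then $B\ne0$ and $y=A/(2B)$.
* If $\kappa\ne0$ and $B^2=\kappa A$, then $y=B/\kappa$.
* If $\kappa\ne0$ and $B^2>\kappa A$, then $y=(B\pm\sqrt{B^2-\kappa A})/\kappa$.

For $x=0$ the equation is simply $y(t)=0$. Thus the set of $t\in[1,2]$ in question is always a countable union of sets on which $y$ agrees with a Lipschitz function, so it is null. Its expected measure is $Q(T=x)$, respectively $Q(D=0)$.

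(c) Put $c(s,y)=\log R_y([s,s+1])$. If $Q$ is the shape law of an sssi process, then $c(s,\cdot)$ is distributed as the difference of two variables whose laws do not depend on $s$. So the family is tight.

Conversely, $c$ is a cocycle: $c(s+t,y)=c(s,y)+c(t,\tau_sy)$. A tight real cocycle over a probability preserving flow is a coboundary (Moore and Schmidt, 1980). That is, there is a measurable $h$ such that, for each $s$, $c(s,y)=h(\tau_sy)-h(y)$ almost surely.

Put $Y=e^{h(y)}y$. Then $Y(s+\cdot)-Y(s)=e^{h(\tau_sy)}\tau_sy$, so $Y$ has stationary ergodic increments. So does $Y(\lambda\,\cdot)$ for each $\lambda>0$, with the same shape law. By Lemma 3.2, $Y(\lambda\,\cdot)\overset d=\kappa(\lambda)Y$ for a constant $\kappa(\lambda)>0$. The function $\kappa$ is multiplicative and nondecreasing, hence a power. The exponent is $H$ by (a). ∎

**Remark 3.1.** The uniform consistency statements of Bai, Taqqu and Zhang (2016) are conditional on the continuity of $F$. By part (b), continuity holds for every almost surely nonzero limit allowed by their assumptions.

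### 3.2 The class of limits

**Theorem 3.2.** *A proper law $Q$ is the limit shape law of some stationary sequence if and only if it is affine invariant. The sequence can be chosen so that $\mu=0$, the convergence holds in $J_1$, and:*

*(i) it is ergodic if $Q$ is ergodic;*

*(ii) if $H<h$ almost surely for a given constant $h<1$, then $E|X_1|^p<\infty$ for all $p<1/h$, and $EX_1=0$.*

We start from the increments of the extension $y$, whose overall size may wander without bound. We multiply them by weights that fix the size locally and are nearly constant across neighboring scales. Whenever the weight changes between two scales, the discrepancy is added to the largest increment of the cell concerned.

*Proof.* Necessity is Lemma 2.1. Let $Q$ be affine invariant, with extension $y$.

*Step 1. A random marked grid.* Everything in this step is independent of $y$. Take independent fair bits $\varepsilon_0,\varepsilon_1,\dots$ and put $o_j=\sum_{i<j}\varepsilon_i2^i$. The *cells of level* $j\ge0$ are the intervals

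$$[o_j+k2^j,\ o_j+(k+1)2^j],\qquad k\in\mathbb Z.$$

The cells of level $0$ are $e_i=[i-1,i]$. Write $I_j(i)$ for the cell of level $j$ containing $e_i$, and $I^+$ for the parent of a cell $I$.

For each $k\ge0$, every cell of level $(k+1)^2$ independently picks a level uniformly from $\{k^2,\dots,(k+1)^2-1\}$. All its subcells of that level are *marked*. Thus a cell of level $j$ is marked with probability $p_j=(2\lfloor\sqrt j\rfloor+1)^{-1}\to0$. It is always contained in a marked cell of level at most $(\sqrt j+2)^2$.

The marked grid is stationary under integer shifts. Its part generated by the cells of level $k^2$ and the marks below that level consists of i.i.d. blocks with a uniform offset, and so is ergodic. These parts increase to the whole, so the marked grid is ergodic.

*Step 2. The sequence.* Choose constants $c_j>0$ such that

$$\liminf_{j\to\infty}\frac{c_j}{R_y([-2^{j+1},2^{j+1}])}>0\quad\text{almost surely.}\tag{6}$$

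This is possible by the Borel–Cantelli lemma. For a cell $I$ define

$$w(I)=\inf\Big\{\frac{c_{\mathrm{level}(J)}}{R_y(J)}:\ J\supseteq I\text{ is a marked cell}\Big\}.$$

By (6), $0<w(I)<\infty$. Moreover,

$$d(I):=w(I^+)-w(I)\ge0,\qquad d(I)=0\ \text{ unless } I\text{ is marked.}\tag{7}$$

Let $\Delta(I)$ be the increment of $y$ over $I$. Let $m(I)$ be the smallest $i$ that maximizes $|\Delta(e_i)|$ among the $e_i\subset I$. Define

$$X_i=w(e_i)\Delta(e_i)+\sum_{I:\,m(I)=i}d(I)\Delta(I).\tag{8}$$

The position of $e_i$ within $I_j(i)$ is uniform and independent of $y$. For a deterministic interval $I$ of length $2^j$, the position of $m(I)$ within $I$ is a function of $\langle y_I\rangle$, so its law does not depend on $I$. Consequently,

$$P\big(m(I_j(i))=i\big)=2^{-j},\tag{9}$$

and the sum in (8) has finitely many terms almost surely.

Multiplying $y$ by a positive number divides $w$ by that number and leaves (8) unchanged. The construction also commutes with integer shifts. Hence $(X_i)$ is a factor of the product of $\tau_1$ with the shift of the marked grid, so it is stationary. The product of a weakly mixing system and an ergodic one is ergodic. Thus (i) follows from Lemma 3.1.

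*Step 3. An identity for the partial sums.* Fix an integer $L\ge1$. For large $n$, let $j=\lceil\log_2n\rceil$ and $J=I_{j+L}(1)$. Let $G$ be the event that the following all hold:

* $[0,n]\subset J$;
* no $i\in\{1,\dots,n\}$ equals $m(I)$ for a cell $I$ of level at least $j+L$;
* no cell $I\subseteq J$ of level at least $j-L$ is marked.

By (9),

$$P(G^c)\le3\cdot2^{-L}+2^{2L+1}p_{j-L}.\tag{10}$$

Work on $G$. By (7), $w(J)$ equals $w_n:=w(I_j(1))$. For $1\le i\le n$, telescoping gives $w(J)=w(e_i)+\sum_{e_i\subseteq I\subsetneq J}d(I)$. Therefore

$$X_i-w_n\Delta(e_i)=\sum_{I\subsetneq J}d(I)\Big[\mathrm I(m(I)=i)\,\Delta(I)-\mathrm I(e_i\subseteq I)\,\Delta(e_i)\Big].$$

Summing over $i$, we get for $0\le k\le n$

$$S(k)-w_ny(k)=\sum_{I\subsetneq J}d(I)\,\big(\beta_I(k)-\beta_I(0)\big),\tag{11}$$

where, for $I=[s,t]$,

$$\beta_I(k)=\begin{cases}y(s)-y(k),&s<k<m(I),\\ y(t)-y(k),&m(I)\le k<t,\\0,&\text{otherwise.}\end{cases}$$

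The cells having a given $k$ in their interior are nested. By (7), their coefficients in (11) are nonnegative and sum to at most $w_n$. On $G$, only cells of length less than $2^{-L}n$ have nonzero coefficients.

*Step 4. Convergence.* Let $\omega$ be the càdlàg modulus of $y$ on $[-n,2n]$ with mesh $2^{-L}n$. It is the infimum, over partitions with gaps larger than $2^{-L}n$, of the largest oscillation of $y$ on a half-open interval $[t_{r-1},t_r)$. Take such a partition with oscillations at most $\omega'$, where $\omega'>\omega$. Call $e_i$ *exceptional* if $(i-1,i]$ contains a partition point.

A cell $I$ contributing to (11) contains at most one exceptional unit cell. The increment of $y$ over any run of nonexceptional unit cells is at most $\omega'$ in absolute value. Up to sign, $\beta_I(k)$ is the increment over a run that does not contain $e_{m(I)}$. If this run contains an exceptional cell $e_i$, then $e_{m(I)}$ is not exceptional, and

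$$|\Delta(e_i)|\le|\Delta(e_{m(I)})|\le\omega'.$$

In all cases $|\beta_I(k)|\le3\omega'$. Letting $\omega'\downarrow\omega$, we obtain from (11)

$$\max_{0\le k\le n}|S(k)-w_ny(k)|\le6w_n\omega\quad\text{on }G.$$

The law of $\omega/R_y([0,n])$ does not depend on $n$, and this ratio tends to $0$ as $L\to\infty$. Put $V_n=w_nR_y([0,n])$. Using (10), and letting $n\to\infty$ and then $L\to\infty$, we find

$$\sup_{0\le u\le1}\Big|\frac{W_n(u)}{V_n}-\frac{y(\lfloor nu\rfloor)}{R_y([0,n])}\Big|\overset p\to0.\tag{12}$$

The second process in (12) has the law of $y(\lfloor nu\rfloor/n)$, which converges to $y$ in $J_1$. Hence $W_n/V_n\Rightarrow Q$.

*Step 5. Moments.* Under the hypothesis of (ii), the choice $c_j=2^{hj}$ satisfies (6), by Theorem 3.1(a). In what follows we use only $c_j\le2^{hj}$.

Let $I$ have level $l$. Then $I^+$ lies in a marked cell of level $l+O(\sqrt l)$, whose range is at least $R_y(I)$. Thus

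$$w(I^+)R_y(I)\le C\,2^{hl+C\sqrt l}\tag{13}$$

for a constant $C$. By (8), (9) and Minkowski's inequality, for $1\le p<1/h$,

$$\|X_1\|_p\le 2C\sum_{l\ge0}2^{-l/p}\,2^{hl+C\sqrt l}<\infty .$$

On $G$ we have $V_n\le w(J)R_y(J)$, which is $o(n)$ by (13). So $S(n)/n\to0$ in probability, and the $L^1$ ergodic theorem gives $EX_1=0$. ∎

### 3.3 When a deterministic normalization exists

For an event $A=\{(X_1,\dots,X_n)\in B\}$, write $A^{(k)}=\{(X_{k+1},\dots,X_{k+n})\in B\}$.

> **Assumption M.** For each $\epsilon\in(0,1/2)$ there are an integer $K$ and $\eta>0$ with the following property. For all large $n$ and every $A\in\sigma(X_1,\dots,X_n)$ with $\epsilon\le P(A)\le1-\epsilon$,
> $$\max_{0\le k\le Kn}P(A\,\triangle\, A^{(k)})\ge\eta .$$

Since

$$P(A\,\triangle\,A^{(k)})=2\big[\mathrm{Var}(\mathrm I_A)-\mathrm{Cov}(\mathrm I_A,\mathrm I_{A^{(k)}})\big],\tag{14}$$

Assumption M holds for every strongly mixing sequence, with $k=2n$. It also holds if the maximal correlation between two blocks of length $n$, at some distance $O(n)$, stays bounded away from $1$. The latter case includes long memory; see Example 4.1.

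**Theorem 3.3.** *Suppose that Assumptions C and M hold and that $Q$ is proper. Then $Q$ is ergodic and its index $H$ is finite. There are a slowly varying function $\ell$ and an $H$-sssi process $\widetilde Y$, with ergodic increments and shape law $Q$, such that*

$$\frac{W_n}{n^H\ell(n)}\Rightarrow \widetilde Y .$$

*Proof. Step 1. The range concentrates.* Let $Z_{n,k}=\log R_S([k,k+n])$ and $Z_n=Z_{n,0}$. Assumption C implies $P(Z_n=-\infty)\to0$. Fix $\epsilon$, and take $K$ and $\eta$ from Assumption M.

Each interval $[k,k+n]$ with $0\le k\le Kn$ lies in $[0,(K+1)n]$ and contains one of the intervals $[rn/2,(r+1)n/2]$, $0\le r\le2K+1$. Since $\langle W_{(K+1)n}\rangle\Rightarrow Q$ and $Q$ is proper, there is $t>0$ such that, for large $n$, the event

$$\Big\{\max_{0\le k\le Kn}|Z_{n,k}-Z_n|\le t\Big\}$$

has probability at least $1-\eta/2$.

Let $z$ lie strictly between the $\epsilon$- and $(1-\epsilon)$-quantiles of $Z_n$, and apply Assumption M to $A=\{Z_n\le z\}$. On the event just displayed, $A\triangle A^{(k)}$ can occur only if $|Z_n-z|\le t$. Hence

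$$P(|Z_n-z|\le t)\ge\eta/2 .$$

At most $2/\eta$ such points $z$ can be more than $2t$ apart from one another. So the distance between the two quantiles is bounded in $n$. As $\epsilon$ is arbitrary, $Z_n$ minus its median is tight.

For large $n$, define $a_n>0$ by

$$Eg\big(R(W_n)/a_n\big)=1/2.\tag{15}$$

It follows that $Z_n-\log a_n$ is tight.

*Step 2. Subsequential limits.* For each integer $N$, the shapes $\langle W_{Nn}\rangle$ converge. The variables $\log(R(W_{Nn})/a_n)$ are tight, by Step 1 and properness. Every subsequence therefore has a further subsequence along which $S(n\,\cdot)/a_n$ converges in law on each $[0,N]$ to a process $\widetilde Y$.

This process has $\langle\widetilde Y_{[0,N]}\rangle\sim Q$ for all $N$, so it has no fixed discontinuities. It has stationary increments, and $Eg(R_{\widetilde Y}([0,1]))=1/2$.

*Step 3. The increments of $\widetilde Y$ are ergodic.* Suppose that an invariant event $B$ has $2\epsilon\le P(B)\le1-2\epsilon$ for some $\epsilon>0$. Take $K$ and $\eta$ from Assumption M, and let $0<\theta<\min(\epsilon,\eta/2)$. Choose an event

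$$A=\{(\widetilde Y(t_1),\dots,\widetilde Y(t_r))\in\Gamma\}$$

such that $P(A\triangle B)<\theta$ and $\Gamma$ is a continuity set. Let $N\ge\max t_i$ be an integer.

The corresponding event $A_n$ for $S(n\,\cdot)/a_n$ belongs to $\sigma(X_1,\dots,X_{Nn})$, and $P(A_n)\to P(A)$. Assumption M gives $k_n\le KNn$ with $P(A_n\triangle A_n^{(k_n)})\ge\eta$. Along a further subsequence, $k_n/n\to s$.

In the limit, $A$ differs from its shift by $s$ with probability at least $\eta$. But $B$ is invariant, so this probability is at most $2\theta<\eta$. This is a contradiction.

*Step 4. Conclusion.* By Lemma 3.2, $Q$ is ergodic. By that lemma and the normalization (15), all subsequential limits have the same law. Hence $S(n\,\cdot)/a_n\Rightarrow\widetilde Y$ along the full sequence.

For $c>0$ it follows that $R(W_{\lfloor cn\rfloor})/a_n\Rightarrow R_{\widetilde Y}([0,c])$. By (15), $a_{\lfloor cn\rfloor}/a_n$ converges to the unique $\kappa(c)\in(0,\infty)$ with $Eg(R_{\widetilde Y}([0,c])/\kappa(c))=1/2$. So $(a_n)$ is regularly varying and $\kappa$ is a power (Bingham, Goldie and Teugels, 1987, §1.9). Also $\widetilde Y(c\,\cdot)\overset d=\kappa(c)\widetilde Y$. The exponent is $H$ by Theorem 3.1(a). ∎

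**Remark 3.2.** If $E|X_1|<\infty$, then $R(W_n)=O_p(n)$, so $H\le1$ in Theorem 3.3. Thus, for integrable sequences satisfying Assumption M and apart from the boundary case $H=1$, the invariance principle assumed by Bai, Taqqu and Zhang (2016) is *necessary* for a proper self-normalized limit to exist.

### 3.4 Strongly mixing sequences

Under strong mixing, properness need not be assumed.

**Theorem 3.4.** *Let $(X_i)$ be stationary and strongly mixing, and suppose that Assumption C holds. Then exactly one of the following is true.*

*(a) There are $\alpha\in(0,2]$ and a slowly varying $\ell$ such that $W_n/(n^{1/\alpha}\ell(n))$ converges to a nonzero strictly $\alpha$-stable Lévy process, whose shape law is $Q$. For $\alpha=1$ a pure drift is allowed.*

*(b) $Q$ is the law of $\sigma\,\mathrm I(\cdot\ge U)$, where $U$ is uniform on $[0,1]$ and $\sigma=\pm1$ is independent of $U$.*

Both cases occur for independent variables, the second when the tails are slowly varying (Darling, 1952).

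*Proof.* Let $p$ be the $Q$-probability that the path is nonconstant on both $[0,1/2]$ and $[1/2,1]$. The main task is to show that $p\in\{0,1\}$.

*Step 1. Classes of comparable sizes.* Let $R_{n,k}$ be the range of $S$ on the trimmed block $[(k-1)n+\lfloor\sqrt n\rfloor,\,kn]$. Limit paths are right continuous at $0$, so

$$R_{n,k}/R_S([(k-1)n,kn])\overset p\to1.$$

Let $r_n$ be the quantile function of $R_{n,1}$. For each $u\in(0,1)$, $r_n(u)>0$ for large $n$. Using independent randomization at atoms, write $R_{n,k}=r_n(U_{n,k})$ with $U_{n,k}$ uniform. By strong mixing, $(U_{n,k})_k$ converges in law to an i.i.d. uniform sequence $(U_k)$.

Pass to a subsequence along which $r_n(v)/r_n(u)$ converges in $[1,\infty]$ for all rationals $0<u<v<1$. Take the union of the intervals $(u,v)$ for which the limit is finite, and call its connected components *classes*. Write $u\sim v$ if $u$ and $v$ lie in the same class.

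Suppose that $u_n\to u$ and $v_n\to v$, with $0<u<v<1$. If $u\sim v$, then $r_n(v_n)/r_n(u_n)$ is bounded, by a finite covering. If $u$ and $v$ are not in the closure of one class, then some pair of rationals between them has an infinite limit, and $r_n(v_n)/r_n(u_n)\to\infty$.

*Step 2. A moment identity.* The range over $K$ consecutive blocks lies between the largest of their ranges and $K$ times that value. Apply this to the two halves of $W_{2Kn}$. The ratio of their ranges converges in law in $[0,\infty]$, and the limit is finite and nonzero with probability $p$. Since classes have only countably many endpoints, Step 1 gives, for every $K\ge1$,

$$p=P\Big(\max_{k\le K}U_k\sim\max_{K<k\le2K}U_k\Big)=K^2\,E\big[(U_1U_2)^{K-1}\,\mathrm I(U_1\sim U_2)\big].$$

Now $E(U_1U_2)^{K-1}=K^{-2}$, and a finite measure on $[0,1]$ is determined by its moments. Therefore

$$P(U_1\sim U_2\mid U_1U_2)=p\quad\text{almost surely.}\tag{16}$$

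Given $U_1U_2=z^2$, we have $(U_1,U_2)=(ze^{\zeta},ze^{-\zeta})$ with $\zeta$ uniform on $[\log z,-\log z]$. If $z$ lies in a class $(u,v)$, the left side of (16) thus equals

$$\frac{\min\{\log(v/z),\ \log(z/u)\}}{|\log z|}.$$

This function is positive and continuous on $(u,v)$, and it tends to $0$ at any endpoint lying in $(0,1)$. It can be constant only if $(u,v)=(0,1)$. So either $(0,1)$ is a class and $p=1$, or there are no classes and $p=0$.

*Step 3. The case $p=1$.* By (4), the shape on each half has law $Q$. By induction, the path is almost surely nonconstant on every dyadic interval. So $Q$ is proper and Theorem 3.3 applies. Strong mixing and stochastic continuity show that $\widetilde Y$ has independent increments. A nonzero $H$-self-similar Lévy process is strictly stable with index $1/H\le2$. This is (a).

*Step 4. The case $p=0$.* By (4), almost surely the path is nonconstant on at most one half of each dyadic interval. In each dyadic generation there is thus exactly one interval on which it is nonconstant. These intervals shrink to a point $U$, so the path is $\sigma\,\mathrm I(\cdot\ge U)$.

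Pair each $U_{n,k}$ with the sign of the sum over the $k$-th trimmed block. Along a further subsequence, these pairs converge in law to an i.i.d. sequence. There are no classes, so the block with the largest $U_{n,k}$, $k\le K$, dominates $W_{Kn}$. It contains the jump and determines its sign. By symmetry, for each $\varsigma=\pm1$,

$$P\big(\sigma=\varsigma,\ (k-1)/K<U\le k/K\big)$$

does not depend on $k$. Since $K$ is arbitrary, (b) follows. ∎

In particular, if the self-normalized partial sum process of a strongly mixing sequence converges to Brownian motion, then Donsker's theorem holds with a deterministic normalization $\sqrt n\,\ell(n)$.

### 3.5 Block sampling

Let $D_{i,b}$ and $T^*_{i,b}$ be the quantities (2) computed from $X_i,\dots,X_{i+b-1}$. Replacing $\mu$ by the sample mean $\bar X_n$ gives

$$T_{i,b}=T^*_{i,b}-\frac{b\,S(n)}{n\,D_{i,b}}.$$

These statistics may be defined arbitrarily when a denominator vanishes. Let $\widehat F^*_{n,b}$ and $\widehat F_{n,b}$ be the empirical distribution functions of $T^*_{i,b}$ and $T_{i,b}$, respectively, over $1\le i\le n-b+1$. The first can be computed under a null hypothesis that specifies $\mu$. The second is the estimator of Bai, Taqqu and Zhang (2016). Put $\bar R_n=R_S([-n,n])$.

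**Theorem 3.5.** *Suppose that Assumption C holds and that $Q$ is proper and ergodic, with index $H<1$. Let $b=b_n\to\infty$ with $b_n=o(n)$. Then $T_n^*$ converges in law to the continuous distribution $F$, and*

$$\sup_x|\widehat F^*_{n,b}(x)-P(T_n^*\le x)|\overset p\to0.\tag{17}$$

*The same conclusion holds for $\widehat F_{n,b}$ provided that*

$$\frac{\bar R_n/n}{\bar R_b/b}\overset p\to0.\tag{18}$$

*Under Assumption M, condition (18) holds for every such $b_n$. In general, there is a sequence $K_n\to\infty$, depending on the law of $(X_i)$, such that (18) holds whenever $n/b_n\le K_n$.*

*Proof.* The convergence of $T_n^*$ follows from Theorem 3.1(b) and the continuous mapping theorem. Since $F$ is continuous, it suffices to prove convergence of the empirical distribution functions to $F(x)$ at each fixed $x$.

*Step 1. Centering at $\mu$.* Put $\chi_i=\mathrm I(T^*_{i,b}\le x)-F(x)$. Fix an integer $K$ and split the indices into stretches of length $Kb$. By stationarity,

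$$E|\widehat F^*_{n,b}(x)-F(x)|\le\Big\|\frac1{K}\int_0^K\chi_{\lceil bs\rceil}\,ds\Big\|_2+\frac{Kb}{n-b+1}.$$

The convergence of $\langle W_{(K+1)b}\rangle$ implies that, for $s,t\in(0,K)$,

$$(T^*_{\lceil bs\rceil,b},\,T^*_{\lceil bt\rceil,b})\Rightarrow\big(T(y_{[s,s+1]}),\,T(y_{[t,t+1]})\big).$$

Expanding the square and using dominated convergence, we see that the upper bound tends to

$$\Big\|\frac1K\int_0^K\mathrm I\big(T(y_{[s,s+1]})\le x\big)\,ds-F(x)\Big\|_2 .$$

This tends to $0$ as $K\to\infty$, by the mean ergodic theorem. Hence (17) holds.

*Step 2. Centering at $\bar X_n$.* We compare the two statistics, as in Politis, Romano and Wolf (1999, Theorem 11.3.1). We have

$$|T_{i,b}-T^*_{i,b}|\le\frac{b\,R_S([i-1-n,\,i-1+n])}{n\,D_{i,b}}\overset d=\frac{\bar R_n/n}{\bar R_b/b}\cdot\frac{\bar R_b}{D_{1,b}} .$$

The last factor converges in law. By (18), for each $\epsilon>0$ the expected proportion of indices with $|T_{i,b}-T^*_{i,b}|>\epsilon$ tends to $0$. Step 1 and the continuity of $F$ give $\widehat F_{n,b}(x)\overset p\to F(x)$.

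*Step 3. Condition (18).* Under Assumption M, Theorem 3.3 shows that the ratio in (18) is $O_p\big((n/b)^{H-1}\ell(n)/\ell(b)\big)$. This tends to $0$ by Potter's bounds.

In general, put $\psi(K,b)=E\min\{1,\bar R_{Kb}/(K\bar R_b)\}$. For each integer $K$ it has a limit $\psi(K)$ as $b\to\infty$, and $\psi(K)\to0$ by Theorem 3.1(a). Choose integers $K_n\to\infty$ so slowly that $\psi(K,b)\le\psi(K)+1/K$ whenever $K\le K_n$ and $b\ge n/K_n$. Taking $K=\lceil n/b\rceil$ and using $\bar R_n\le\bar R_{Kb}$ gives (18). ∎

Thus, under (18), the interval $(-\infty,\ \bar X_n-\hat q_aD_n/n]$ has asymptotic coverage $1-a$, where $\hat q_a$ is the $a$-quantile of $\widehat F_{n,b}$.

**Remark 3.3.** Steps 1 and 2 use stationarity only through the fact that the law of $\langle S_{[k,k+m]}\rangle$ does not depend on $k$. They remain valid under this weaker property.

## 4 Examples

**Example 4.1 (Gaussian subordination).** Let $X_i=G(\mathbf Z_i,\dots,\mathbf Z_{i-l})$, where $(\mathbf Z_i)$ is a stationary Gaussian sequence and $G$ is any measurable function. Let $\rho_{k,m}$ be the canonical correlation between $(\mathbf Z_1,\dots,\mathbf Z_m)$ and its shift by $k$. For jointly Gaussian vectors, this equals the maximal correlation over all square integrable functions (Kolmogorov and Rozanov, 1960). By (14), Assumption M holds if, for some $K$,

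$$\limsup_{n\to\infty}\ \min_{k\le Kn}\rho_{k,n+l}<1.\tag{19}$$

Condition (19) holds whenever the condition $\sum_{k\le N}\rho_{k,b_N+l}=o(N)$ of Bai, Taqqu and Zhang (2016) holds for all $b_N\to\infty$ with $b_N=o(N)$. Indeed, if (19) fails, there are rapidly increasing integers $n_K$ with $\rho_{k,n_K+l}>1/2$ for all $k\le Kn_K$. Then $N=Kn_K$ and $b_N=n_K$ violate that condition.

Condition (19) also holds for a scalar sequence whose spectral density is bounded above and below by positive multiples of $|1-e^{i\lambda}|^{-2d}$, where $|d|<1/2$. In that case the canonical correlation between the whole past and the whole future is less than $1$ (Helson and Szegő, 1960). This includes fractional Gaussian noise with any Hurst index.

In all these models, and for every $G$, a proper self-normalized limit forces the invariance principle (1).

**Example 4.2 (A multifractal limit).** Let $0<\gamma^2<2$, and let $\Lambda$ be the stationary lognormal multiplicative chaos measure on $\mathbb R$ with kernel $\gamma^2\log^+(1/|t|)$. We use the following properties (Bacry and Muzy, 2003). The measure has no atoms and charges every interval. Its restrictions to sets at distance at least $1$ are independent. For $0<\lambda\le1$,

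$$\{\Lambda[0,\lambda t]\}_{0\le t\le1}\overset d=\{\lambda e^{\Omega_\lambda}\Lambda[0,t]\}_{0\le t\le1},\tag{20}$$

where $\Omega_\lambda$ is independent of $\Lambda$ and is normal with mean $(\gamma^2/2)\log\lambda$ and variance $\gamma^2\log(1/\lambda)$.

The multifractal random walk is $Y(t)=B(\Lambda[0,t])$, where $B$ is an independent Brownian motion. By (20) and stationarity, its shape law $Q$ on $[0,1]$ is affine invariant. Letting $\lambda\to0$ in (20) identifies the index as

$$H=\tfrac12+\tfrac14\gamma^2<1.$$

*The law $Q$ is ergodic.* Use the decomposition

$$\log^+(1/|t|)=\int_0^1(u-|t|)^+u^{-2}\,du+(1-|t|)^+$$

and split the integral at $u=1/2$. This writes $\Lambda$ as a continuous positive function times a measure with dependence range $1/2$. As $\lambda\to0$, the continuous factor cancels from the normalized restrictions of $\Lambda$ to $[0,\lambda]$ and $[1-\lambda,1]$. So the shapes of $Y$ on these two intervals are asymptotically independent. They have the joint law of $\langle y_{[0,1]}\rangle$ and $\langle y_{[s,s+1]}\rangle$ with $s=1/\lambda-1$. By affine invariance the same holds for any interval and its distant translates, so $(\tau_s)$ is mixing.

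*The law $Q$ is not the shape law of any sssi process.* Otherwise, by Theorem 3.1(c), the logarithm of $R_Y([1-\lambda,1])/R_Y([0,\lambda])$ would be tight as $\lambda\to0$. By stationarity, so would be the logarithm of $R_Y([2-2\lambda,2-\lambda])/R_Y([0,\lambda])$. For $\lambda\le1/3$ these last two ranges are independent. By (20), the logarithm of their ratio has an independent normal summand of variance $(\gamma^2/2)\log(1/\lambda)$. So it is not tight.

Theorem 3.2 now provides a stationary ergodic sequence with mean zero whose self-normalized sums converge to the shape of the multifractal random walk. By Lamperti's theorem, no deterministic normalization of this sequence has an almost surely nonzero limit. Theorem 3.5 applies to it nevertheless.

Block sampling also works for direct observations

$$X_i=\mu+Y(i/N)-Y((i-1)/N),\qquad 1\le i\le n\le N.$$

Up to a common random factor, the centered observations are distributed as the increments of the extension $y$, so Remark 3.3 applies. For these increments, $\bar R_n\le R_y([-n,n])$ and $\bar R_b/R_y([-b,b])\overset p\to1$. By scale invariance and Theorem 3.1(a), the ratio in (18) is at most $(n/b)^{H-1+o_p(1)}$. Hence $\widehat F_{n,b}$ is consistent for every $b_n\to\infty$ with $b_n=o(n)$, with no need to know $\gamma$ or $N$.

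**Example 4.3 (A Brownian limit with no rate).** Neither Assumption M in Theorem 3.3 nor condition (18) in Theorem 3.5 can simply be omitted, even for a Brownian limit.

Let $Q$ be the shape law of Brownian motion. In the proof of Theorem 3.2, take

$$c_i=\begin{cases}2^{0.9i},&100^k\le i\le5\cdot100^k\text{ for some }k\ge1,\\2^{0.6i},&\text{otherwise.}\end{cases}$$

The resulting sequence is stationary and ergodic, has mean zero, and satisfies $\langle W_n\rangle\Rightarrow Q$.

Almost surely $R_y(I_i(1))=2^{i/2+o(i)}$, and the gaps between marked levels near $i$ are $O(\sqrt i)$. Let $n=2^{100^k}$ and $b=\sqrt n$. The definition of the weights gives $w_n=n^{0.4+o(1)}$ and $w_b=b^{0.1+o(1)}$. By (12),

$$|S(n)|=n^{0.9+o_p(1)},\qquad R(W_b)=b^{0.6+o_p(1)}.$$

So no regularly varying normalization exists.

Moreover, $b|S(n)|/n=n^{0.4+o_p(1)}$, while each $D_{i,b}$ is $n^{0.3+o_p(1)}$. Along these sample sizes, $|T_{i,b}|\to\infty$ in probability, uniformly in $i$. Thus $\widehat F_{n,b}$ gives vanishing mass to every bounded interval, although $T_n^*$ has the usual Brownian limit and $\widehat F^*_{n,b}$ is consistent.
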